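# On the Complexity of Counterfactual Reasoning with Restricted Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries on a structural causal model (SCM) are usually answered on a network that holds one copy of the model per world. With $d$-valued variables, $N$ worlds and treewidth $w$, the known bound on the cost is about $d^{Nw}$. This bound ignores the fact that all copies run the same mechanisms. We determine what that fact is worth when the mechanisms come from a given class, such as the monotone functions. Counterfactual reasoning is then equivalent, under reductions that add only a constant to the width, to associational reasoning over variables with $\beta$ values, for an explicit integer $\beta$. With arbitrary evidence, $\beta$ is the number of response types. With $m$ outcome variables, and a class containing an operation such as min, max or modular addition, $\beta$ is the size of the smallest abstractions of response types that identify the query.

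For binary monotone SCMs and two worlds, the optimal treewidth exponent equals that of associational reasoning for one outcome. It is exactly $\log_2 3$ times as large for two or more outcomes, against a factor of $2$ for unrestricted mechanisms. With $N$ ordered doses, the base falls from $2^N$ to $\min(m,N)+1$. The equivalences need no complexity assumption and come with matching lower bounds on linear message passing.

## 1 Introduction

Causal queries come in three kinds [Pearl, 2009]. An *associational* query asks how likely recovery is among patients who were seen to take a drug. An *interventional* query asks how likely it is when the drug is administered. A *counterfactual* query compares several worlds for one patient, as in the probability that she would recover with the drug and fail to recover without it.

A fully specified SCM answers all three. The first two are computed on its graph, the *base network*, using tables of size $d^{w+1}$, where $d$ bounds the number of values of a variable and $w$ is the treewidth. The third is traditionally computed on a *twin network* [Balke and Pearl, 1994b] or an *$N$-world network* [Avin et al., 2005], in which copies of the model share their exogenous variables. Han, Chen and Darwiche [2023] proved that the $N$-world network has treewidth at most $N(w+1)-1$, and likewise for causal treewidth. Tables of size $d^{N(w+1)}$ therefore suffice.

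Their argument is graphical, and would apply equally if each world had its own unrelated mechanisms. Other work avoids some of the duplication by merging copies that must be equal [Shpitser and Pearl, 2007], or by treating particular models, such as noisy-OR diagnostic networks [Richens et al., 2019] and logic programs [Habib et al., 2026]. Identification theory suggests that larger savings exist. If a binary outcome is monotone in a binary treatment, the counterfactual probability above is a difference of two interventional ones [Pearl, 1999; Tian and Pearl, 2000], so the second world costs almost nothing. This raises our question: given that all worlds run the same mechanisms from a known class, what does another world really cost?

Section 3 shows that, under arbitrary evidence, the base $d^N$ can be replaced by the number of response types. Section 4 gives a smaller base for queries that mention few outcomes. In both cases we prove a converse: counterfactual reasoning can simulate arbitrary Bayesian networks whose variables have that many values, at essentially the same width. Any further improvement would therefore improve ordinary inference. Section 5 computes the base for unrestricted, monotone, disjunctive and affine mechanisms. To our knowledge, these optimal bases have not been determined before.

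## 2 Technical Preliminaries

Endogenous variables take values in $D=\{0,\dots,d-1\}$, where $d\ge2$. Exogenous variables are independent roots with at most $d$ values and rational priors. A variable may have several exogenous parents. An SCM is *Markovian* if each exogenous variable has one child. Mechanisms and conditional probabilities are given as tables.

We take a *jointree* to be a tree decomposition. Every family lies in some cluster, and the clusters containing a given variable form a subtree. Its *width* is the largest cluster size minus one. We write $[\cdot]$ for an indicator. All proofs are in Appendix A.

### 2.1 Mechanism Classes and Response Types

**Definition 1.** A *mechanism class* $\mathcal F$ is a set of functions $D^r\to D$, $r\ge0$, that contains all constants and projections and is closed under composition. In an *$\mathcal F$-SCM*, fixing the exogenous parents of any endogenous variable leaves a function in $\mathcal F$ of its endogenous parents.

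Our examples are the *unrestricted* class, the *monotone* (nondecreasing) functions, the *affine* functions modulo a prime $d$, and, for $d=2$, the *disjunctive* class of ORs and constants. Noisy-OR models are disjunctive.

Fix $k\ge1$ endogenous *treatments* $T_1,\dots,T_k$ and a nonempty set $W\subseteq D^k$ of $N$ *worlds*. World $t$ sets the treatments to $t$ by intervention.

**Definition 2.** Given a state of the exogenous variables, the *type* $\langle X\rangle$ of an endogenous variable $X$ is the map $W\to D$ that gives its value in each world. The set of *response types* is
$$R=\{f|_W : f\in\mathcal F \text{ has arity } k\}.$$

Types are response functions [Balke and Pearl, 1994a], taken with respect to the treatments. Functions in $\mathcal F$ act on $R$ world by world, and $\langle T_i\rangle$ is the map $t\mapsto t_i$. By induction, every type in an $\mathcal F$-SCM lies in $R$. Also $d\le|R|\le d^N$.

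### 2.2 Queries and Exponents

A variable is *affected* if it is a proper descendant of a treatment. An *outcome* is an affected variable that is not a treatment. We consider queries
$$\Pr\big(\mathbf e,\ \langle Y_1\rangle\in S_1,\ \dots,\ \langle Y_m\rangle\in S_m\big),$$
where the $Y_j$ are outcomes, $S_j\subseteq R$, and $\mathbf e$ is factual evidence on any number of unaffected endogenous variables.

Any query $\Pr(y_x\mid\mathbf z)$ is a ratio of sums of such terms, obtained by summing over the factual value of $X$. Here $m$ counts the affected variables that are mentioned. The probabilities of necessity and sufficiency have $m=1$.

We compare two problems. In each, the input includes a jointree of width $w$.

- $\mathrm{CF}(\mathcal F,W,m)$: compute a query with at most $m$ outcomes on an $\mathcal F$-SCM. The parameters $\mathcal F$, $W$ and $m\ge1$ are fixed, and $m=\infty$ is allowed.
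- $\mathrm{BN}(b)$: compute the probability of evidence in a Bayesian network with at most $b$ values per variable. Evidence may restrict a variable to any set of values.

One problem *reduces* to another if it has a polynomial-time algorithm that calls the other on instances of width at most $w+O(1)$. Problems that reduce to each other are *equivalent*. The *exponent* $\eta$ of a problem is the infimum of all $s$ such that it can be solved in time $2^{sw}$ times a polynomial. Equivalent problems have equal exponents.

## 3 The Cost of Arbitrary Evidence

Consider a binary monotone SCM with one treatment. Across the two worlds, a variable is always off, always on, or on only under treatment. The twin network allows four value pairs per variable, although the fourth never occurs. We can instead run the base network on the three types. The following construction does this, and also allows types to be merged.

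**Definition 3.** An *abstraction* is an equivalence relation $\theta$ on $R$ such that, for every $f\in\mathcal F$, the block of $f(\tau_1,\dots,\tau_r)$ depends only on the blocks of $\tau_1,\dots,\tau_r$. Its *size* is its number of blocks.

Abstractions are the congruences of universal algebra. Agreement on a subset of the worlds is one example.

**Definition 4.** The *quotient network* $\mathcal M/\theta$ of an $\mathcal F$-SCM $\mathcal M$ has the same graph as $\mathcal M$. Exogenous and unaffected variables are unchanged, and affected treatments become constants. Each outcome ranges over the blocks of $\theta$ and applies its mechanism to blocks. It reads a treatment parent $T_i$ as the block of $\langle T_i\rangle$. It reads any other unaffected endogenous parent as the block of the constant type given by that parent's value.

**Theorem 1.** *In every exogenous state, each unaffected variable of $\mathcal M/\theta$ has its factual value in $\mathcal M$, and each outcome $Y$ has the block of $\langle Y\rangle$ as its value.*

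The internal variables of $\mathcal M/\theta$ are still functions of their parents. Every jointree of the base network can therefore be reused, including the thinned jointrees that define causal treewidth [Chen and Darwiche, 2022]. Taking $\theta$ to be equality gives tables of size $|R|^{w+1}$. The next result supplies the converse.

**Theorem 2.** *For every mechanism class $\mathcal F$ and every $W$, the problem $\mathrm{CF}(\mathcal F,W,\infty)$ is equivalent to $\mathrm{BN}(|R|)$. This remains true for Markovian SCMs of bounded in-degree.*

## 4 The Cost of a Few Outcomes

Suppose the worlds of a binary monotone SCM form a chain of $N$ increasing doses. A type records the dose at which a variable turns on, if any, so $|R|=N+1$. Consider two outcomes $Y$ and $Z$. The probability that $Y$ is on at dose $i$ and $Z$ is on at dose $j$ involves only two worlds, and hence three types. These probabilities determine the joint distribution of $\langle Y\rangle$ and $\langle Z\rangle$ by taking differences. Base $3$ therefore suffices for any number of doses.

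### 4.1 Identifying abstractions

**Definition 5.** The *identification size* $\beta_m$ is the least integer $b\ge d$ such that every distribution on $R^m$ is determined by the collection of its images in $(R/\theta)^m$, where $\theta$ ranges over the abstractions of size at most $b$.

By Theorem 1 and linear algebra, $\mathrm{CF}(\mathcal F,W,m)$ reduces to $\mathrm{BN}(\beta_m)$ for every class. For the converse, we need the mechanisms to be able to collect many causes into one effect.

**Definition 6.** A *combiner* is a commutative and associative binary operation $*\in\mathcal F$ with a neutral element $\iota$, whose powers satisfy $x^{\nu+1}=x$ for all $x$ and some fixed $\nu\ge1$. A *character* is a map $\chi:R\to\mathbb C$ with $\chi(\iota)=1$ and $\chi(a*b)=\chi(a)\chi(b)$.

Min, max and addition modulo $d$ are combiners. Such operators are familiar from models of causal independence [Zhang and Poole, 1994], and the characters of OR underlie the Quickscore algorithm [Heckerman, 1989]. By Post's [1941] classification, a binary mechanism class contains AND, OR or XOR unless all its functions depend on at most one argument. Every other binary class thus has a combiner.

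For each character $\chi$ there is a coarsest abstraction on whose blocks $\chi$ is constant (Lemma 4). We denote it by $\theta(\chi)$. Let $b_m$ be the largest size of $\theta(\chi_1)\cap\dots\cap\theta(\chi_m)$ over all choices of $m$ characters.

**Theorem 3.** *If $\mathcal F$ has a combiner, then $\beta_m=\max(d,b_m)$.*

### 4.2 Optimality

Definition 5 says nothing about computation. Our main result is that it nevertheless determines the complexity exactly.

**Theorem 4.** *If $\mathcal F$ has a combiner, then $\mathrm{CF}(\mathcal F,W,m)$ is equivalent to $\mathrm{BN}(\beta_m)$ for every $W$ and every finite $m$. This remains true for Markovian SCMs of bounded in-degree.*

Han et al. [2023] bound the counterfactual exponent by $N$ times that of the jointree algorithm on the base network. We can now give the exact factor, for arbitrary algorithms.

**Corollary 1.** *Let $\beta=|R|$ in the setting of Theorem 2, and $\beta=\beta_m$ in that of Theorem 4. Then*
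$$\eta\big(\mathrm{CF}(\mathcal F,W,m)\big)=\log_d\beta\cdot\eta\big(\mathrm{BN}(d)\big).$$
*Under the primal pathwidth SETH, no algorithm runs in time $(\beta-\varepsilon)^w$ times a polynomial, for any $\varepsilon>0$.*

The primal pathwidth SETH [Lampis, 2024] states that, for every $\varepsilon>0$, 3-SAT cannot be solved in time $(2-\varepsilon)^w$ times a polynomial, given a path decomposition of its primal graph of width $w$. Only the last sentence of the corollary uses it.

There is also an unconditional lower bound for message passing. An *upstream part* is an $\mathcal F$-SCM with $n$ designated outcomes $Z_1,\dots,Z_n$. A *downstream part* adds new variables, with mechanisms from $\mathcal F$ and fresh exogenous variables, that read the upstream part only through the $Z_i$ and the treatments. It also specifies a query on at most $m$ new outcomes, with no evidence $\mathbf e$. Let $H_n$ be the matrix of answers, with rows indexed by upstream parts and columns by downstream parts.

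**Theorem 5.** *If $\mathcal F$ has a combiner, then $b_m^{\,n}\le\operatorname{rank}H_n\le|R|^m\,b_m^{\,n}$.*

Hence the shortest message across this separator from which all answers can be read linearly has $\Theta(b_m^{\,n})$ entries, even when subtraction and changes of basis are allowed.

## 5 Counterfactual Reasoning with Common Mechanisms

Order the worlds coordinatewise. For $Q\subseteq W$, let $\Omega(Q)$ be the number of nondecreasing maps $Q\to D$.

**Theorem 6.** *For the following classes $\beta_m=b_m$, and its value is as follows.*

1. *Unrestricted: $d^N$.*
2. *Monotone: the maximum of $\Omega(Q)$ over all $Q\subseteq W$ whose chains have at most $m(d-1)$ worlds.*
3. *Disjunctive: the maximum, over $\sigma_1,\dots,\sigma_m\in R$, of the number of distinct vectors $([\tau\le\sigma_1],\dots,[\tau\le\sigma_m])$ with $\tau\in R$. This is at most $2^m$.*
4. *Affine: $d^{\min(m,\rho)}$, where $\rho-1$ is the affine dimension of $W$ modulo $d$.*

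Table 1 lists some binary cases. Its first row is also the base that the $N$-world bound gives for all four classes.

| Mechanisms | One treatment, $m=1$ | One treatment, $m\ge2$ | Chain of $N$ doses | $W=\{0,1\}^k$, $m=1$ | $W=\{0,1\}^k$, $m>k$ |
|---|---|---|---|---|---|
| Unrestricted | $4$ | $4$ | $2^N$ | $2^{2^k}$ | $2^{2^k}$ |
| Monotone | $2$ | $3$ | $\min(m,N)+1$ | $2^{\binom{k}{\lfloor k/2\rfloor}}$ | $k$th Dedekind number |
| Disjunctive | $2$ | $3$ | $\min(m,N)+1$ | $2$ | $2^k+1$ |
| Affine | $2$ | $4$ | $2^{\min(m,N)}$ | $2$ | $2^{k+1}$ |

*Table 1: The optimal base for $d=2$. Associational reasoning has base $2$. The $k$th Dedekind number counts the monotone Boolean functions of $k$ variables.*

We note three consequences. First, the number of worlds can disappear from the base. For a chain of doses, a binary monotone query needs at most $(N+1)^m$ quotient networks, one for each tuple of characters, with at most $m+1$ values per variable. For fixed $m$, the cost is $(m+1)^w$ times a polynomial in $N$ and the model size.

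Second, the free second world under monotonicity is special to one binary outcome. A single additional observation downstream of the treatment raises the factor in Corollary 1 from $1$ to $\log_2 3$, and further observations do not raise it again. For $d\ge3$ and two ordered worlds, one outcome already requires base $d(d+1)/2$. The factor then tends to $2$ as $d$ grows.

Third, useful abstractions need not be worlds. For binary affine mechanisms, whether a variable *differs* between two worlds is an abstraction of size $2$. Together with the two worlds themselves, it identifies the distribution of one outcome's type. The two interventional marginals alone do not.

## 6 Conclusion

We determined how the sharing of mechanisms between worlds affects the cost of exact counterfactual reasoning. The optimal base is the number of response types under arbitrary evidence, and the identification size under a bounded number of outcomes. Both are attained by ordinary inference on the base network.

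The second result assumes a combiner. Without one, we have proved only the upper bound. Our lower bounds also concern whole mechanism classes, in which noise may select any function of the class. Narrower families, such as noisy-OR with independent inhibitors, inherit the upper bounds and may admit better ones.

## A Proofs

### Proof of Theorem 1

An unaffected variable has no parent that is a treatment or is affected. It therefore keeps its factual value and, unless it is itself a treatment, has the corresponding constant type. For outcomes, use induction in topological order. The exogenous state selects a function $f\in\mathcal F$ for $Y$, and selects the same function in every world. So $\langle Y\rangle$ is $f$ applied to the types of the endogenous parents. The quotient network supplies the blocks of these types, which determine the block of $\langle Y\rangle$ by Definition 3. ∎

Since $|R|$ is constant and $d\ge2$, the tables of $\mathcal M/\theta$ have size polynomial in those of $\mathcal M$.

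### Proof of Theorem 2

A *weighted system* consists of variables $Z_i$ with finite domains, nonnegative rational weight functions $\pi_i$ that are not identically zero, and factors $g_1,\dots,g_M$. Its *value* is
$$\sum_{\mathbf z}\prod_i\pi_i(z_i)\prod_c g_c(\mathbf z).$$
A jointree for the system must cover the scope of every factor. For an equivalence relation $\theta$ on $R$, a function on $R^r$ is *$\theta$-readable* if it depends only on the blocks of its arguments.

The first lemma distributes an inference problem among several equivalence relations, each of which sees only part of a type.

**Lemma 1.** *Fix equivalence relations $\theta_1,\dots,\theta_h$ on $R$, each with at least two blocks, whose intersection has $b$ blocks. An instance of $\mathrm{BN}(b)$ of width $w$ can be converted in polynomial time into a weighted system with the same value and width $w+O(1)$. Its domains are subsets of $R$. Each of its factors is $0/1$-valued, has arity $O(1)$, and is $\theta_j$-readable for some $j$.*

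*Proof.* *Step 1.* Consider a table entry with instantiation $x_1,\dots,x_r$ and value $p$. Add bits $C_1,\dots,C_r$ and $0/1$ factors enforcing
$$C_1=[X_1=x_1],\qquad C_l=C_{l-1}[X_l=x_l].$$
Give weight $p$ to $C_r=1$. Do this for every entry, discard the tables, set all other weights to $1$, and turn the evidence into unary factors. The bits are determined by the original variables, so the value is the probability of evidence. All factors have arity at most $3$.

For each entry, attach a path of copies of a cluster containing the family, and add $C_{l-1},C_l$ to the $l$th copy. The width is at most $w+2$.

*Step 2.* Choose one representative from each block of $\bigcap_j\theta_j$, and identify every domain with a set of representatives.

For each $j$ there are types $a_j,a_j'$ that are inequivalent under both $\theta_1$ and $\theta_j$. To see this, take $x,y$ inequivalent under $\theta_1$. If they are equivalent under $\theta_j$, take $z$ outside their $\theta_j$-block. One of the pairs $\{x,z\}$ and $\{y,z\}$ then works.

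Let $\ell=\lceil3\log_2|R|\rceil$. For each factor $g$ and each $j$, add $\ell$ variables with domain $\{a_j,a_j'\}$ and weights $1$, regarded as bits. Add a $\theta_j$-readable factor that forces these bits to encode the $\theta_j$-blocks of the arguments of $g$.

Together, the $h\ell$ bits determine the arguments of $g$, and every bit can be read through $\theta_1$. Replace $g$ by the $\theta_1$-readable factor on these bits that checks that they encode a tuple satisfying $g$. (Each new factor is $0$ on blocks that do not represent a bit.) The added variables are determined, so the value is unchanged. Attaching one cluster for each $g$ increases the width by at most $h\ell$. ∎

The second lemma is the usual interpolation argument [Valiant, 1979].

**Lemma 2.** *Fix a finite list of expressions $\sum_s\gamma_s\phi_s$, with $K$ coefficients in total, in which all coefficients and all values of the functions $\phi_s$ are algebraic numbers. Suppose the $M$ factors of a weighted system come from this list. Its value can be computed in polynomial time from the values of the $(M+1)^K$ systems obtained by replacing the coefficients with integers in $\{1,\dots,M+1\}$.*

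*Proof.* The value is a polynomial of degree at most $M$ in each coefficient. Interpolate it on the grid and evaluate it at the original coefficients. All arithmetic takes place in a fixed number field. ∎

The SCMs below make random choices among constantly many mechanisms. Each choice is implemented by $O(1)$ private, biased, binary exogenous variables, which we call *coins*. Each treatment has one private coin as its only parent.

Each variable $Z_i$ of a weighted system becomes a *sampler*. This is a child of the treatments that takes type $z$ with probability proportional to $\pi_i(z)$, by applying a function in $\mathcal F$ whose restriction to $W$ is $z$. We add the treatments to every cluster and attach a cluster for the family of each sampler and each treatment. This increases the width by $O(1)$.

*Proof of Theorem 2.* Theorem 1, with $\theta$ the equality relation, reduces the counterfactual problem to $\mathrm{BN}(|R|)$.

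Conversely, apply Lemma 1 to the relations $\theta_\tau$, $\tau\in R$, whose blocks are $\{\tau\}$ and $R\setminus\{\tau\}$. Their intersection is equality. A $\theta_\tau$-readable factor $g$ of arity $r$ is a function of the bits $y_i=[z_i=\tau]$. Let $P$ be a rational polynomial with $P(0)=0$ and $P(1)=\dots=P(r)=1$. Let $\delta_a(y)$ be the Hamming distance from $y$ to $a\in\{0,1\}^r$, which is affine in $y$. Then
$$g(y)=\prod_{a:\,g(a)=0}P(\delta_a(y)).$$
Splitting $P$ into linear factors replaces $g$ by $O(1)$ factors of the form $\gamma_0+\sum_i\gamma_i[z_i=\tau]$, drawn from a fixed finite list. By Lemma 2, it suffices to evaluate systems in which the coefficients are positive integers $x_0,\dots,x_r$.

Build the samplers. For each factor, add an outcome $Y$ that takes type $\tau$ or copies one of $Z_1,\dots,Z_r$, with odds $x_0:x_1:\dots:x_r$. Given the samplers' types, the events $\langle Y\rangle=\tau$ are independent, and each has probability equal to its factor divided by $\sum_ix_i$. The probability that all of them occur is therefore the value of the system divided by a known positive constant.

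The family of $Y$ consists of $Y$, the scope of its factor, the treatments and $O(1)$ coins. The SCM is thus Markovian, with bounded in-degree and width $w+O(1)$. ∎

### Proof of Theorem 3

The next lemma is classical [Hewitt and Zuckerman, 1955]. It applies to $R$ and to every $R/\theta$, since both inherit the identities of the combiner.

**Lemma 3.** *The characters of a finite commutative monoid satisfying $x^{\nu+1}=x$ form a basis of the complex functions on it. Their values are $0$ or roots of unity.*

*Proof.* The operators $(L_a\phi)(z)=\phi(a*z)$ commute and satisfy $L_a^{\nu+1}=L_a$, so they have a common eigenbasis. If $\phi$ is a common eigenfunction with eigenvalues $\chi(a)$, then $\chi$ is a character and $\phi(a)=\chi(a)\phi(\iota)$. Hence the characters span. Distinct characters are common eigenfunctions with distinct systems of eigenvalues, so they are independent. Finally, $\chi(a)^{\nu+1}=\chi(a)$. ∎

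A *term* is a map $p:R^r\to R$ of the form
$$p(\mathbf z)=f(\langle T_1\rangle,\dots,\langle T_k\rangle,\mathbf z),\qquad f\in\mathcal F.$$
Terms are closed under composition, include all constant maps into $R$, and respect every abstraction. The following is the standard construction of a syntactic congruence.

**Lemma 4.** *Let $\theta(\chi)$ relate $a$ and $b$ when $\chi(p(a))=\chi(p(b))$ for all unary terms $p$. Then $\theta(\chi)$ is the coarsest abstraction on whose blocks $\chi$ is constant.*

*Proof.* Fixing all but one argument of $f\in\mathcal F$ gives a unary term. Changing one argument at a time therefore shows that $\theta(\chi)$ is an abstraction. The identity term shows that $\chi$ is constant on its blocks. If another such abstraction relates $a$ and $b$, then it relates $p(a)$ and $p(b)$ for every $p$, so $\chi(p(a))=\chi(p(b))$. ∎

*Proof of Theorem 3.* Let $V_b$ be the span of the functions on $R^m$ that are $\theta$-readable for some abstraction $\theta$ of size at most $b$. The condition in Definition 5 holds exactly when $V_b$ contains all functions. Indeed, if it does, every probability is a linear combination of probabilities in the images. If it does not, some nonzero real function is orthogonal to $V_b$. Adding a small multiple of it to the uniform distribution gives another distribution with the same images.

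By Lemma 3, the products $\chi_1(z_1)\cdots\chi_m(z_m)$ form a basis of the functions on $R^m$. Applying the lemma to $R/\theta$ shows that the $\theta$-readable functions are spanned by the products whose characters are all constant on the blocks of $\theta$. So $V_b$ is spanned by a subset of the basis. By Lemma 4, a product belongs to this subset exactly when $\bigcap_j\theta(\chi_j)$ has size at most $b$. The subset is the whole basis exactly when $b\ge b_m$. ∎

### Proof of Theorem 4

**Lemma 5.** *Every $0/1$-valued, $\theta(\chi)$-readable function on $R^r$ is a linear combination, with algebraic coefficients, of functions $\chi\circ p$ where $p$ is a term.*

*Proof.* These combinations include the constants, since $\chi(\iota)=1$. They are closed under products, since $(\chi\circ p)(\chi\circ p')=\chi\circ(p*p')$.

Fix a type $a$. For each $a'$ outside its block, Lemma 4 gives a unary term $p_{a'}$ with $\chi(p_{a'}(a))\ne\chi(p_{a'}(a'))$. The indicator of the block of $a$ is
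$$\prod_{a'}\frac{\chi(p_{a'}(z))-\chi(p_{a'}(a'))}{\chi(p_{a'}(a))-\chi(p_{a'}(a'))}.$$
The given function is a sum of products of such indicators. ∎

*Proof of Theorem 4.* The first paragraph of the proof of Theorem 3 does not use a combiner. It shows that the indicator of $S_1\times\dots\times S_m$ is a linear combination of indicators of elements of $(R/\theta)^m$, for abstractions $\theta$ of size at most $\beta_m$. The coefficients can be taken rational, since all these functions are $0/1$-valued. By Theorem 1, the query is the same combination of evidence probabilities in quotient networks. These are instances of $\mathrm{BN}(\beta_m)$. A query with fewer outcomes is padded by repeating one, and a query with none is already associational.

For the converse, first suppose that $\beta_m=b_m$. Choose characters attaining $b_m$, and drop those for which $\theta(\chi)$ has one block. Call the others $\chi_1,\dots,\chi_h$, where $1\le h\le m$. Apply Lemma 1 with $\theta_j=\theta(\chi_j)$. Only finitely many different factors can occur. By Lemmas 5 and 2, it suffices to evaluate systems in which each factor has the form
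$$g_c(\mathbf z)=\sum_s x_{c,s}\,\chi_{j(c)}\big(p_{c,s}(\mathbf z)\big),$$
with $O(1)$ terms $p_{c,s}$ on its scope and positive integers $x_{c,s}$.

Root the jointree. By duplicating clusters, arrange that every node has at most two children and that each factor is assigned to its own node, which covers its scope. Build the samplers.

For every node $v$ and every $j\le h$, add a variable $A_{v,j}$ whose parents include the treatments. Its mechanism applies $*$ to the variables $A_{v',j}$ of the children $v'$ of $v$, an empty product being $\iota$. If $v$ holds a factor $c$ with $j(c)=j$, the mechanism takes one more operand $p_{c,s}(\mathbf Z)$. The index $s=s(c)$ is chosen by private coins with odds $x_{c,s}$. All these mechanisms lie in $\mathcal F$.

Let $Y_j$ be the variable $A_{v,j}$ at the root. Its type is the $*$-product of the chosen terms with $j(c)=j$. Therefore
$$\prod_{j\le h}\chi_j(\langle Y_j\rangle)=\prod_c\chi_{j(c)}\big(p_{c,s(c)}(\langle\mathbf Z\rangle)\big).$$
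The samplers' types and the indices $s(c)$ are mutually independent. So the expectation of the right side is the value of the system divided by
$$\prod_i\Big(\sum_z\pi_i(z)\Big)\prod_c\Big(\sum_sx_{c,s}\Big).$$
The expectation of the left side is a fixed linear combination of $|R|^h$ queries on $Y_1,\dots,Y_h$.

To cover the new families, add to the cluster of $v$ the variables $A_{v,j}$, those of its children, and its $O(1)$ coins. Each $A_{v,j}$ occurs only at $v$ and its parent, so this is a jointree of width $w+O(1)$. The SCM is Markovian and has bounded in-degree.

Now suppose that $\beta_m=d>b_m$. Run the same construction without treatment parents. Use $D$ in place of $R$, the functions of $\mathcal F$ as terms, and all $d$ characters of $(D,*)$. These characters separate the elements of $D$ by Lemma 3, so the construction simulates $\mathrm{BN}(d)$. All its variables are unaffected. The values of the $Y_j$ can therefore be placed in $\mathbf e$, and the queries have no outcomes. ∎

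### Proof of Corollary 1

It suffices to prove the following change of base. It uses the familiar device of encoding variables in groups [Lokshtanov et al., 2011; Iwata and Yoshida, 2015; Lampis, 2024].

**Lemma 6.** *For $b,b'\ge2$, we have $\eta(\mathrm{BN}(b))=\log_{b'}b\cdot\eta(\mathrm{BN}(b'))$.*

*Proof.* Apply Step 1 of Lemma 1 to an instance of $\mathrm{BN}(b)$, and regard the weights as unary factors. Insert clusters so that adjacent clusters differ in at most one variable. Color the variables greedily from the root with $w+3$ colors, so that no cluster repeats a color. Split the colors into groups of size at most a constant $q$, and put $q'=\lceil q\log_{b'}b\rceil$.

For each group, cut the tree into maximal subtrees on which the set of variables with those colors is constant. Give each subtree a *register* of $q'$ variables with $b'$ values, which encodes an instantiation of that set. Add a factor that excludes unused codes. For each cut edge, add a factor that makes the two registers agree on shared variables.

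Since each variable occupies a subtree, consistent register contents correspond bijectively to instantiations. Each old factor becomes a factor on at most three registers. Each edge is cut for at most one group, so clusters of size $q'(\lceil(w+3)/q\rceil+1)$ suffice.

To obtain a Bayesian network, make the new variables uniform roots and represent each factor, after rescaling, by an observed binary child. This adds at most one to the width. Hence $\eta(\mathrm{BN}(b))\le(q'/q)\,\eta(\mathrm{BN}(b'))$. Let $q\to\infty$, and exchange $b$ and $b'$ for the reverse inequality. ∎

Theorems 2 and 4 now give the displayed identity. Representing the clauses of a 3-CNF by observed children shows that the primal pathwidth SETH implies $\eta(\mathrm{BN}(2))=1$. The counterfactual exponent is then $\log_2\beta$. ∎

### Proof of Theorem 5

A downstream part defines a function on $R^n$, namely the probability of its query when the $Z_i$ have types $\mathbf z$. An entry of $H_n$ is the expectation of this function under the upstream distribution. Every point mass is an upstream distribution, so the rank is the dimension of the span of these functions. By Lemma 3, this is also the span of the functions
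$$\mathbf z\mapsto\mathbb E\Big[\prod_j\chi_j(\langle Y_j\rangle)\ \Big|\ \mathbf z\Big].$$

Fix the characters and put $\theta=\bigcap_j\theta(\chi_j)$. By the induction in Theorem 1, all these functions are $\theta$-readable, so they span a space of dimension at most $b_m^{\,n}$. There are $|R|^m$ tuples of characters, which proves the upper bound.

For the lower bound, choose characters attaining $b_m$ and let $Y_j=p_j(\mathbf Z)$ for arbitrary terms $p_j$. The span contains every product $\prod_j\chi_j\circ p_j$. By Lemma 5, it contains every product $\prod_jg_j$ in which $g_j$ is $0/1$-valued and $\theta(\chi_j)$-readable. These products include the $b_m^{\,n}$ independent indicators of the elements of $(R/\theta)^n$. ∎

### Proof of Theorem 6

For the combiner min, the maps $\chi_\sigma(\tau)=[\tau\ge\sigma]$ with $\sigma\in R$ are $|R|$ distinct characters. By Lemma 3 there are no others. Likewise, the characters of OR are the maps $[\tau\le\sigma]$. Those of addition modulo a prime are $e^{2\pi i\ell(\tau)/d}$, where $\ell$ is a linear functional on $R$. We compute $b_m$ in each case. It is always at least $d$, so $\beta_m=b_m$ by Theorem 3.

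*Unrestricted.* Here $R=D^W$. Let $\sigma$ be the constant $d-1$. For any type $a$, the rule $p(z)(t)=(d-1)[z(t)=a(t)]$ defines a term, and $\chi_\sigma(p(z))=[z=a]$. So $\theta(\chi_\sigma)$ is equality.

*Monotone.* A nondecreasing map $\tau$ on $Q\subseteq W$ extends to $D^k$ by $t\mapsto\max\{\tau(s):s\in Q,\ s\le t\}$, with $\max\emptyset=0$. Hence $R$ consists of all nondecreasing maps on $W$. Agreement on $Q$ is an abstraction of size $\Omega(Q)$, and $\Omega$ is nondecreasing under inclusion. Define
$$Q_\sigma=\{t\in W:\ \sigma(t)>0\text{ and }\sigma(t)>\sigma(s)\text{ for all }s<t\text{ in }W\}.$$
Chains in $Q_\sigma$ have at most $d-1$ worlds.

We claim that $\theta(\chi_\sigma)$ is agreement on $Q_\sigma$. For every $t$ with $\sigma(t)>0$, some $s\le t$ in $Q_\sigma$ has $\sigma(s)=\sigma(t)$. So $\chi_\sigma(\tau)$ depends only on the restriction of $\tau$ to $Q_\sigma$. By Lemma 4, types that agree there are related by $\theta(\chi_\sigma)$.

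Conversely, suppose $a(t)>b(t)$ for some $t\in Q_\sigma$. Lowering $\sigma$ by one at $t$ gives a type $\sigma'\in R$. Let $f(x)=(d-1)[x\ge a(t)]$ and $p(z)=\max(\sigma',f(z))$. Then $p$ is a term, $\chi_\sigma(p(a))=1$ and $\chi_\sigma(p(b))=0$. This proves the claim.

Thus $\bigcap_j\theta(\chi_{\sigma_j})$ is agreement on $\bigcup_jQ_{\sigma_j}$, whose chains have at most $m(d-1)$ worlds. It remains to show that every $Q$ with this bound on its chains is contained in such a union. For $t\in W$, let $\lambda(t)$ be the size of a longest chain of $Q$ at or below $t$, and put
$$\sigma_j=\min\big(d-1,\ \max(0,\ \lambda-(j-1)(d-1))\big).$$
These maps are nondecreasing. If $t\in Q$, then $\lambda(t)\ge1$ and $\lambda(t)>\lambda(s)$ for all $s<t$. So $t\in Q_{\sigma_j}$ for the index $j\le m$ with $(j-1)(d-1)<\lambda(t)\le j(d-1)$.

*Disjunctive.* Agreement on $[\tau\le\sigma]$ is preserved by OR. It is therefore an abstraction, and it is the coarsest one for this character. Intersecting $m$ such relations gives the formula.

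*Affine.* Here $R$ is a vector space of dimension $\rho$. Agreement on a linear functional is preserved by affine mechanisms, so it is the coarsest abstraction for the corresponding character. The largest number of joint values of $m$ functionals is $d^{\min(m,\rho)}$. ∎

*The entries of Table 1.* A chain of $c$ worlds has $\Omega=c+1$, and an antichain has $\Omega=2^c$. In $\{0,1\}^k$, the longest chain has $k+1$ worlds, and the largest antichain has $\binom{k}{\lfloor k/2\rfloor}$ worlds by Sperner's theorem.

A chain in $\{0,1\}^k$ is affinely independent, since its successive differences have disjoint nonempty supports. Its disjunctive types form a chain of size $N+1$, which $m$ thresholds cut into at most $\min(m,N)+1$ parts, and this is attained.

On the full cube, the disjunctive types are the constant $1$ and the $2^k$ disjunctions of treatments. They are separated by $k+1$ characters: take $\sigma$ to be the disjunction of all treatments, or of all but one.
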